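# The Value of the Initial Samples in Sparse Autoregressive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-sparse autoregressive model of order $p$ is usually fitted to $n+p$ consecutive samples by regressing each of the last $n$ on its past. Known guarantees give a squared error of order $s\log p/n$. In the compressive regime $n\ll p$, however, almost the entire record consists of the $p$ initial samples, and the regression ignores their distribution. We ask whether this distribution can improve the worst-case error. We show that for $s\to\infty$, $s=p^{o(1)}$ and $n\gg s^2\log p$, the rate $s\log p/n$ is minimax optimal **if and only if $n\gtrsim\sqrt{sp\log p}$**. Sufficiently far below this threshold, and for $s$ above a power of $\log p$, the minimax risk lies between $s/n$ and $s\log s/n$ up to constants. The price $\log p$ of not knowing the active lags then disappears. The proof rests on an entropy bound for a sparse phase retrieval problem, which makes no assumption on the support or on the size of the smallest coefficient.

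## I. Introduction

Autoregressive (AR) models with a few active lags and a very large order describe time series driven by long delays. Their estimation is commonly treated as sparse regression. The LASSO has been analyzed in [1]–[4] and best subset selection in [5, Sec. 6.1]. All of these guarantees pay for a search over $\binom ps$ supports, and for $s\le\sqrt p$ the best squared error they give is of order $s\log p/n$. Lower bounds for sparse vector autoregressions appear in [6], [7], where the large parameter is the number of series.

The closest work is that of Kazemipour, Miran, Pal, Babadi and Wu [1], who study a univariate process with $n\ll p$. Their Proposition 1 asserts that the LASSO is minimax optimal when $n\gtrsim s\sqrt{p\log p}$ and $n\gtrsim s^2\log p$. They leave the relaxation of the first condition open. Since sparse regression has no such condition, one might expect the factor $\sqrt p$ to be removable.

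Their lower bound, however, compares likelihoods *conditional* on the first $p$ samples. For a stationary process the law of these samples depends on the parameter. Its value for worst-case estimation is not obvious, because the active lags may all be close to $p$, and then hardly any two initial samples are an active lag apart. To our knowledge this question has not been studied. We make three contributions.

First, we construct an estimator that uses the initial samples to discard almost all supports. When $n\ll\sqrt{sp\log p}$ and $s$ grows more slowly than any power of $p$, its worst-case risk is $o(s\log p/n)$. It requires only sub-Gaussian innovations and a spectrum bounded above and below.

Second, we prove a lower bound for the entire record. It shows that the LASSO is minimax optimal once $n\gtrsim\sqrt{sp\log p}$, which improves the condition in [1] by a factor $\sqrt s$. By the first result, this condition is also necessary. The LASSO is known to be suboptimal for ill-conditioned designs [8], but the designs here are well conditioned on sparse vectors.

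Third, we bound the metric entropy of the sparse stable filters that agree with a given quadratic Fourier measurement. Related results on sparse phase retrieval assume collision-free or generic supports [9], [10], or count point sets with exactly equal distances [11]. A minimax bound has to cover all supports, all amplitudes and inexact measurements.

Section II formulates the problem, Section III states the results, Section IV gives examples and Section V concludes. Proofs are in the appendices.

## II. Notations and Problem Formulation

Consider the stationary process
$$x_k=\theta_1x_{k-1}+\dots+\theta_px_{k-p}+w_k .$$
The innovations are i.i.d. with mean zero and unit variance, and $\mathbb Ee^{\lambda w_k}\le e^{\lambda^2\varsigma^2/2}$ for all real $\lambda$. We observe $x_{-p+1},\dots,x_n$.

We identify $\theta$ with $a=(a_0,\dots,a_p)=(1,-\theta_1,\dots,-\theta_p)$, set $a_j=0$ for other $j$, and write $A(z)=\sum_ja_jz^j$. For fixed $\eta\in(0,1)$, define
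$$\mathcal H=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_1\le1-\eta\},$$
$$\mathcal G=\{\theta:\|\theta\|_0\le s,\ \eta\le|A(z)|\le\eta^{-1}\text{ for }|z|\le1\}.$$
The class $\mathcal H$ is the one used in [1], and $\mathcal H\subset\mathcal G$. On $\mathcal G$ the spectral density $|A|^{-2}$ lies in $[\eta^2,\eta^{-2}]$. So do the eigenvalues of every covariance matrix of the process.

The positive constants $c,C$ may change between lines. They depend only on $\eta$, $\varsigma$ and fixed tuning constants, as do those implicit in $\lesssim$ and $\asymp$. Integrals and $L^q$ norms use the uniform probability measure on the unit circle. For a sufficiently large constant $d_0$, we assume throughout that
$$s\ge2,\qquad d_0s^2\log p\le n\le p. \tag{1}$$
The lower bound on $n$, whose order is the same as in [1, Prop. 1], lets $\mathcal H$ contain vectors with $s$ entries of size $\sqrt{\log p/n}$. Put
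$$\zeta=\frac{n^2}{sp\log p},\qquad \varepsilon=\min\Big\{1,\ \zeta+\frac1s+\frac{s^2\log p}{n}\Big\}.$$

For Gaussian innovations, the minimax risk is
$$\mathcal R^2=\inf_{\widehat\theta}\sup_{\theta\in\mathcal H}\mathbb E\|\widehat\theta-\theta\|_2^2 ,$$
where the infimum is over all functions of the $n+p$ samples. *Our problem is to determine when $\mathcal R^2$ is of smaller order than $s\log p/n$.*

For $M>p$, let $Q_a$ be the inverse covariance matrix of $M$ consecutive samples. The Gohberg–Semencul formula [12] states that
$$(Q_a)_{tu}=\sum_{i\ge0}\big(a_{t-i}a_{u-i}-a_{M-t+i}a_{M-u+i}\big),\qquad 0\le t,u<M. \tag{2}$$
With $r=e^{-1/M}$, associate to each $y\in\mathbb R^{p+1}$ the polynomials
$$y^+(z)=\sum_jr^jy_jz^j,\qquad y^-(z)=\sum_jr^{M-j}y_jz^j.$$
On the unit circle $z=e^{i\omega}$, define
$$B(y,\tilde y)=\operatorname{Re}\big(y^+\overline{\tilde y^+}-y^-\overline{\tilde y^-}\big)=\sum_{k,l}(r^{k+l}-r^{2M-k-l})\,y_k\tilde y_l\cos((k-l)\omega), \tag{3}$$
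and let $D_a=B(a,a)=|a^+|^2-|a^-|^2$. We will see that $D_a$ can be estimated with squared error $O(s\log p/p)$, even when $n\ll p$.

## III. Theoretical Results

### A. $\ell_1$-regularized least squares estimation

Let $X$ have rows $(x_{k-1},\dots,x_{k-p})$ for $1\le k\le n$. The estimator of [1] is
$$\widehat\theta_{\ell_1}\in\operatorname*{arg\,min}_{\|\theta'\|_1\le1-\eta}\ \frac1n\|x_1^n-X\theta'\|_2^2+\gamma_n\|\theta'\|_1 ,$$
where $\gamma_n$ is a sufficiently large constant times $\sqrt{\log p/n}$. The following routine fact provides our benchmark.

**Proposition 1.** *Under (1), $\sup_{\mathcal H}\mathbb E\|\widehat\theta_{\ell_1}-\theta\|_2^2\asymp s\log p/n$.*

### B. Two-stage estimation

Let $\kappa=(1-\eta^4/2)^{1/2}$. Let $\nu\ge2$ be the smallest integer with $\cos\frac{\pi}{2\nu}\ge\frac{1+\kappa}2$, and set
$$d=\frac1{4\nu+10}.$$
Take $n_1=\lceil n/2\rceil$, $M=p+n_1$, and sufficiently large constants $d_1,d_2$.

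1. Let $x$ be the vector of the first $M$ samples. Choose $\tilde a$ to minimize the exact Gaussian criterion
$$\mathfrak L(a')=x^TQ_{a'}x-\log\det Q_{a'}$$
over a smallest $p^{-2}$-net $\mathcal N_0\subset\mathcal G$ in the $\ell_1$ norm. Form the confidence set
$$\mathcal F=\{a'\in\mathcal G:\|Q_{a'}-Q_{\tilde a}\|_F^2\le d_1s\log p\}.$$

2. Take a smallest $\mathcal N\subset\mathcal F$ such that each point of $\mathcal F$ is within squared Euclidean distance $d_2\varepsilon^ds\log p/n$ of $\mathcal N$. One such set is fixed in advance for each value of $\tilde a$. Let $\widehat\theta$ minimize the residual sum of squares at times $n_1+1,\dots,n$ over $\mathcal N$.

The estimate is always sparse and stable.

### C. Estimation performance guarantees

**Theorem 1.** *Under (1), the two-stage estimator satisfies*
$$\sup_{\theta\in\mathcal G}\mathbb E\|\widehat\theta-\theta\|_2^2\le C\,\frac{s\log s}{n}+C\,\varepsilon^d\,\frac{s\log p}{n}.$$

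The main ingredient is the following deterministic result.

**Theorem 2.** *Let $M>p$, $a\in\mathcal G$, $\rho>0$ and $\tau\ge\max\{1/s,\,s\rho^2\}$. The set*
$$\big\{a'\in\mathcal G:\ \|a'-a\|_2\le\rho,\ \ \|D_{a'}-D_a\|_{L^2}^2\le\tau\rho^4\big\}$$
*can be covered by $\exp(Cs\log s+C\tau^ds\log p)$ Euclidean balls of radius $C\tau^{d/2}\rho$.*

***Remark 1.*** If $\varepsilon\le(\log p)^{-1/d}$, Theorem 1 gives the risk $O(s\log s/n)$. This holds uniformly over the locations of the lags, and no coefficient needs to be large enough to be detected individually.

***Remark 2.*** Causality is essential to the proof of Theorem 2. The equation $|U|^2-|V|^2=1$ is solved by $U=1+f-\bar f$ and $V=f-\bar f$ for *every* sparse polynomial $f$. A measurement of this form therefore need not restrict the support at all. Lemma 4 excludes such directions for stable causal filters.

### D. Minimax optimality

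**Theorem 3.** *Under (1),*
$$\mathcal R^2\ge c\,\frac sn+c\,\min\{1,\zeta\}^{1/2}\,\frac{s\log p}{n}.$$
*If $p\le n^3$, then $\zeta$ may be replaced by $\zeta+1/s$. The bound $cs/n$ holds even when the support is known.*

Proposition 1 and Theorems 1 and 3 immediately give the threshold.

**Corollary 1.** *Under (1), the LASSO is minimax optimal up to a constant whenever $n\gtrsim\sqrt{sp\log p}$. Along any sequence satisfying (1) with $s\to\infty$, $\log s=o(\log p)$ and $s^2\log p=o(n)$,*
$$\frac{\mathcal R^2}{\sup_{\mathcal H}\mathbb E\|\widehat\theta_{\ell_1}-\theta\|_2^2}\to0\quad\Longleftrightarrow\quad\frac{n}{\sqrt{sp\log p}}\to0 .$$

***Remark 3.*** The threshold has a heuristic explanation. Place $s$ coefficients of total energy $\lambda^2=s\log p/n$ at lags close to $p$. They affect the bulk of the initial samples only through their autocorrelation, which contributes information of order $p\lambda^4$. This exceeds the entropy $s\log p$ of the support exactly when $\zeta\lesssim1$. Theorem 2 shows that no other arrangement of the lags can cancel this quadratic effect while keeping the full entropy.

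## IV. Application to Two Examples

### A. Two long delays

Let $x_k=\alpha x_{k-p}+\beta x_{k-p+j}+w_k$, with $|\alpha|+|\beta|\le1-\eta$ and $1\le j<\lfloor n/3\rfloor$. By the proof of Lemma 6, all but at most $3n$ rows of the inverse covariance of the record have $1-\alpha^2-\beta^2$ on the diagonal, $-\alpha\beta$ at offsets $\pm j$, and zeros elsewhere. The bulk of the record thus carries information on the spacing of the delays. Those rows do not change if the two coefficients are exchanged or both delays are shortened slightly.

### B. Polylogarithmic sparsity

Let $s=\lceil(\log p)^b\rceil$ with $b\ge1/d$, and let $n=\lceil p^\alpha\rceil$. Our results give the following orders as $p\to\infty$.

| Range | Worst-case risk of the LASSO | Minimax risk |
|---|---|---|
| $1/2<\alpha\le1$ | $s\log p/n$ | $s\log p/n$ |
| $0<\alpha\le1/2$ | $s\log p/n$ | between $s/n$ and $s\log\log p/n$ |

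## V. Conclusions

The initial samples of a sparse autoregression can remove nearly all of the cost of selecting its lags. For growing, subpolynomial sparsity, they improve the minimax rate exactly when $n\ll\sqrt{sp\log p}$.

Below the threshold our bounds do not match exactly. They differ by a factor $\log s$ and in the exponent, $d$ against $1/2$. Because of the factor $\log s$, we have not proved that the threshold is necessary when $s$ is a power of $p$. The estimator also assumes known $s$, $\eta$, $\varsigma$ and innovation variance, and it uses exhaustive search. We do not know whether the same gain is possible in polynomial time.

## Appendix A. Proofs of Theorems 1 and 2

### A. The information in the record

Write $\mathrm{KL}(a,a')$ for the Kullback–Leibler divergence between the Gaussian laws of $M$ consecutive samples.

**Lemma 1.** *Let $a,a'\in\mathcal G$, $M>p$ and $\Delta=Q_{a'}-Q_a$. Then:*

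1. $\mathrm{KL}(a,a')\asymp\|\Delta\|_F^2$;
2. $(M-p)\|a'-a\|_2^2\le C\|\Delta\|_F^2$;
3. $\|D_{a'}-D_a\|_{L^2}^2\le4\|\Delta\|_F^2/M$;
4. $|a^-|\le\kappa|a^+|$ *on the unit circle.*

*Proof.* We have $2\,\mathrm{KL}=\sum_i(\lambda_i-1-\log\lambda_i)$, where $\lambda_i\in[\eta^4,\eta^{-4}]$ are the eigenvalues of $Q_a^{-1/2}Q_{a'}Q_a^{-1/2}$. This is comparable to $\sum_i(\lambda_i-1)^2\asymp\|\Delta\|_F^2$, which proves part 1. In the chain rule for the divergence, each of the last $M-p$ samples contributes at least $\eta^2\|a'-a\|_2^2/2$. This proves part 2.

Telescoping (2) along diagonals gives the Christoffel–Darboux identity
$$(1-|z|^2)\sum_{t,u}(Q_a)_{tu}z^t\bar z^u=|A(z)|^2-|z^MA(1/z)|^2 .$$
At $z=re^{i\omega}$ the right side is $D_a$. Hence the $h$-th Fourier coefficient of $D_{a'}-D_a$ is $(1-r^2)\sum_{t-u=h}\Delta_{tu}r^{t+u}$. Part 3 follows from Cauchy–Schwarz, Parseval and $1-r^2\le2/M$.

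The same identity gives $D_a\ge\eta^2(1-r^{2M})\ge\eta^2/2\ge\eta^4|a^+|^2/2$, which is part 4. ∎

We use the Hanson–Wright inequality [13] in the form
$$\mathbb P\big(|w^THw-\mathbb Ew^THw|>C(\sqrt u\,\|H\|_F+u\|H\|)\big)\le2e^{-u}. \tag{4}$$
It extends by truncation to finite-rank operators $H$ on $\ell_2$. Every block of samples equals $\Psi w$ for an operator with $\|\Psi\|\le\eta^{-1}$.

Let $R$ be the $p\times p$ covariance matrix. Each entry of $X^TX$ and $X^Tw_1^n$ is a quadratic form in $w$ with $\|H\|\le C$ and rank at most $n$. By (4) and a union bound, with probability at least $1-p^{-2}$,
$$\max_{i,j}|(X^TX/n-R)_{ij}|+\|X^Tw_1^n/n\|_\infty\le C\sqrt{\log p/n}. \tag{5}$$

**Lemma 2.** *The true parameter $a\in\mathcal G$ belongs to $\mathcal F$ with probability at least $1-p^{-2}$.*

*Proof.* The mean of $\mathfrak L(a')-\mathfrak L(a)$ depends only on second moments, so it equals $2\,\mathrm{KL}(a,a')$. Also $\log|\mathcal N_0|\le Cs\log p$ and $\|Q_{a'}-Q_a\|\le C$. By (4), Lemma 1(1) and a union bound, with the stated probability,
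$$|\mathfrak L(a')-\mathfrak L(a)-2\,\mathrm{KL}(a,a')|\le\mathrm{KL}(a,a')+Cs\log p\qquad\text{for all }a'\in\mathcal N_0.$$
Let $a^*$ be a net point nearest to $a$. By (2), each entry of $Q_{a^*}-Q_a$ is $O(p^{-2})$, so $\mathrm{KL}(a,a^*)\le C$. Since $\mathfrak L(\tilde a)\le\mathfrak L(a^*)$, we obtain $\mathrm{KL}(a,\tilde a)\le Cs\log p$. Now apply Lemma 1(1). ∎

### B. A stable filter has no flat direction

We have $D_{a+y}-D_a=2B(a,y)+B(y,y)$. We will show that the two terms cannot both be small. The next proof uses subharmonic test functions and stopped Brownian motion, in the manner of the conjugate function inequalities of Pichorides [14] and Davis [15].

**Lemma 3.** *Let $\Omega=\{v\in\mathbb C:|\operatorname{Re}v|\ge|v|\cos\frac\pi{2\nu}\}$. Suppose that $\psi$ is analytic near the closed unit disc, $|\psi|\le1$ on the disc, and $\psi(0)=0$. Then*
$$\|\psi\|_{L^2}^2\le4I^{1/(\nu+1)},\qquad\text{where }I=\int|\psi|^2\,\mathbb 1\{\psi\in\Omega\}.$$

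*Proof.* Define $\Phi(v)=\operatorname{Re}v^\nu$ on the right half of $\Omega$, $\Phi(v)=\operatorname{Re}(-v)^\nu$ on the left half, and $\Phi=0$ elsewhere. This function is continuous, nonnegative and harmonic wherever it is positive, so it is subharmonic. Moreover, $\int\Phi(\psi)\le I$.

Run planar Brownian motion $Z$ from the origin until it reaches the unit circle at time $T$. Fix $t>0$, and let $T'$ be the first time that $\psi(Z)$ meets $\Lambda=\{v\in\mathbb R:|v|\ge t\}$, with $T'=\infty$ if it never does. Since $\Phi\ge t^\nu$ on $\Lambda$, Doob's inequality gives $\mathbb P(T'\le T)\le t^{-\nu}I$.

The function $G(v)=\operatorname{Re}\sqrt{t^2-v^2}$, with the principal root, is continuous, nonnegative and harmonic off $\Lambda$. It satisfies
$$G(v)^2=\tfrac12\big(|t^2-v^2|+t^2-\operatorname{Re}v^2\big)\ge(\operatorname{Im}v)^2 .$$
Optional stopping at $T\wedge T'$ gives $t=G(0)\ge\mathbb E[\,|\operatorname{Im}\psi(Z_T)|;\,T'>T\,]$. Since $Z_T$ is uniform on the circle,
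$$\int|\operatorname{Im}\psi|\le t+t^{-\nu}I.$$
Finally, $\int\psi^2=0$ implies $\|\psi\|_{L^2}^2=2\int(\operatorname{Im}\psi)^2\le2\int|\operatorname{Im}\psi|$. Let $t\downarrow I^{1/(\nu+1)}$. ∎

**Lemma 4.** *Let $a\in\mathcal G$. If $y_0=0$ and $y$ has at most $K$ nonzero entries, then*
$$\|y\|_2^2\le CK^\nu\big(\|B(a,y)\|_{L^2}^2+\|B(y,y)\|_{L^1}\big).$$

*Proof.* By homogeneity assume $\|y\|_2=1$. Put $\phi=y^+/a^+$ and $\psi=\eta K^{-1/2}\phi$. Since $\eta\le|a^+|\le\eta^{-1}$ on the disc and $e^{-1}\le r^j\le1$, Lemma 3 applies to $\psi$, and $\|\psi\|_{L^2}^2\ge c/K$. As $\Omega$ is a cone, it follows that
$$\int|\phi|^2\,\mathbb 1\{\phi\in\Omega\}\ge cK^{-\nu}. \tag{6}$$

On the circle,
$$|a^+|^2\operatorname{Re}\phi=B(a,y)+\operatorname{Re}(y^-\overline{a^-}),\qquad |y^-|\le|y^+|+|B(y,y)|^{1/2}.$$
By Lemma 1(4),
$$|\operatorname{Re}\phi|\le\kappa|\phi|+\eta^{-2}|B(a,y)|+\eta^{-1}|B(y,y)|^{1/2}.$$
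Where $\phi\in\Omega$, the left side is at least $\frac{1+\kappa}2|\phi|$. At those points $|\phi|^2\le C(|B(a,y)|^2+|B(y,y)|)$. Integrate and use (6). ∎

### C. Additive coincidences in a set of lags

Different pairs of lags can cancel in (3) only if they have the same difference. The next lemma accounts for most such coincidences using a small subset of the lags. The sampling idea is borrowed from Katz and Trevisan [16], and the use of a small "fingerprint" for counting is borrowed from the container method [17].

**Lemma 5.** *Every $\Sigma\subset\mathbb Z$ with $|\Sigma|\le N$ has a subset $F$, of size at most $CN^{12/13}$, with the following property. For each $u\in\Sigma\setminus(F+F-F)$, all but at most $C\sqrt N$ elements $v\in\Sigma$ are regular for $u$, meaning that*
$$u+v=u'+v',\ \ u',v'\in\Sigma\quad\Longrightarrow\quad u'-u\in F-F\ \text{ or }\ v'-u\in F-F .$$

*Proof.* Let $L=\lceil N^{1/4}\rceil$. Call an integer *popular* if it is the difference of at least $3L$ ordered pairs from $\Sigma$. Each of these pairs meets at most two others, so $L$ of them are disjoint.

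Call $v$ *exceptional* for $u$ if $u+v=u'+v'$ has a solution in $\Sigma$ with neither $u'-u$ nor $v'-u$ popular. Fix $u$, and choose one such triple $(v,u',v')$ for each exceptional $v$.

An integer occurs as the first entry of at most one chosen triple. It occurs as the second entry of fewer than $3L$, because $v-v'=u'-u$ is not popular. The same holds for the third entry. Each triple therefore meets at most $18L$ triples, including itself. Thus, if $u$ has at least $18L^2$ exceptional elements, then $u=u'+v'-v$ for $L$ disjoint triples.

Put $q=(4\log(2N)/L)^{1/3}$. If $q\ge1$, then $N$ is bounded and $F=\Sigma$ works. Otherwise include each element in $F$ independently with probability $q$. Given $L$ disjoint pairs or triples, $F$ contains none of them with probability at most $(1-q^3)^L\le(2N)^{-4}$.

By a union bound over at most $N^2+N$ events and Markov's inequality, some $F$ of size at most $2qN\le CN^{12/13}$ has two properties. Every popular integer lies in $F-F$, and every $u$ with at least $18L^2$ exceptional elements lies in $F+F-F$. For this $F$, each nonexceptional element is regular. ∎

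### D. Proof of Theorem 2

For $\tau\ge1$ one ball suffices. Assume $\tau<1$ and put $K=\tau^{-d}$, so that $1\le K\le s^{1/18}$.

Take $a'$ in the set to be covered. Let $\delta=a'-a$, $S=\operatorname{supp}\delta$ and $S_0=\operatorname{supp}a$. Then $|S|\le2s$ and $0\notin S$. Apply Lemma 5 to $\Sigma=\pm(S\cup S_0)$ with $N=6s+1$, where $\pm E$ denotes $E\cup(-E)$. Put
$$W=\pm(F\cup S_0),\qquad\Gamma=W+W .$$
Join $u,v\in S$ by an edge when $u-v\in\Gamma$ or $u+v\in\Gamma$. Let $J$ be the union of the connected components that satisfy at least one of these conditions:

- (a) the component has more than $K$ elements;
- (b) the sum of $\delta_u^2$ over the component exceeds $K\rho^2/s$;
- (c) the component meets $W+W+W$.

Denote the other components by $S_1,\dots,S_m$, and the restriction of $\delta$ to $S_i$ by $y_i$.

*Step 1: there are few possible sets $J$.* The set $S_0$ is fixed. To specify $J$, first list $F$. Next list one element from each of the at most $3s/K$ components of types (a) and (b). Each entry so far has at most $2p+1$ possible values.

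The remaining elements can be listed so that each lies in $W+W+W$, or in $\pm u+\Gamma$ for an element $u$ of $J$ already listed. Each of these has at most $Cs^3$ possible values. The logarithm of the number of possible sets $J$ is therefore at most
$$C(s^{12/13}+s/K)\log p+Cs\log s\le C(s/K)\log p+Cs\log s. \tag{7}$$

*Step 2: the linear terms are small.* By (3), the frequencies of $B(a,y_i)$ lie in $\pm(S_i-S_0)$. Suppose that $u-j=\pm(v-j')$ with $u\in S_i$, $v\in S$ and $j,j'\in S_0$. Then $u\mp v\in\Gamma$, so $v\in S_i$. Hence the functions $B(a,y_i)$ are the projections of $B(a,\delta)$ onto disjoint sets of frequencies.

Young's inequality gives
$$\|B(y,\tilde y)\|_{L^2}\le2\|y\|_1\|\tilde y\|_2. \tag{8}$$
Since $2B(a,\delta)=D_{a'}-D_a-B(\delta,\delta)$, we obtain
$$\sum_i\|B(a,y_i)\|_{L^2}^2\le\|B(a,\delta)\|_{L^2}^2\le Cs\rho^4\le C\tau\rho^2. \tag{9}$$

*Step 3: most cross terms cannot cancel.* Call $(i,j)$ *good* if $i\ne j$ and $-v$ is regular for $u$ whenever $u\in S_i$ and $v\in S_j$. No $S_i$ with $i\ge1$ meets $F+F-F$. By Lemma 5, at most $Cs^{3/2}$ pairs are not good, including the diagonal pairs.

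Let $(i,j)$ be good, and suppose that $u-v=k-l$ with $u\in S_i$, $v\in S_j$ and $k,l\in S\cup S_0$. Regularity implies that
$$k-u=l-v\in\Gamma\qquad\text{or}\qquad l+u=k+v\in\Gamma.$$
Neither $k$ nor $l$ belongs to $S_0$, since otherwise $u$ or $v$ would lie in $W+W+W$. Therefore $(k,l)$ belongs to $S_i\times S_j$ or to $S_j\times S_i$.

It follows from (3) that $2B(y_i,y_j)$ is the projection of $D_{a'}-D_a$ onto the frequencies $\pm(S_i-S_j)$. The same argument shows that these frequency sets are disjoint for different unordered good pairs. The good pairs thus contribute at most $\tau\rho^4$ to $\sum_{i,j}\|B(y_i,y_j)\|_{L^2}^2$.

By (8) and the failure of (a) and (b), each other pair contributes at most $4K^3\rho^4/s^2$. Hence
$$\sum_{i,j}\|B(y_i,y_j)\|_{L^2}^2\le\tau\rho^4+CK^3s^{-1/2}\rho^4\le CK^3\tau^{1/2}\rho^4. \tag{10}$$

*Step 4: the diagonal terms are small.* At each point of the circle, the real symmetric matrix $\mathbf B=(B(y_i,y_j))_{i,j}$ has rank at most four. Indeed, its range is spanned by the real and imaginary parts of the vectors $(y_i^+)_i$ and $(y_i^-)_i$. Writing $\|\cdot\|_*$ for the nuclear norm, we have
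$$\sum_i|\mathbf B_{ii}|\le\|\mathbf B\|_*\le2\|\mathbf B\|_F.$$
Integration, Cauchy–Schwarz and (10) give
$$\sum_i\|B(y_i,y_i)\|_{L^1}\le CK^{3/2}\tau^{1/4}\rho^2. \tag{11}$$

*Step 5: the cover.* Apply Lemma 4 to each $y_i$ and sum. By (9), (11) and $\tau^{1/4}=K^{-\nu-5/2}$,
$$\|\delta_{J^c}\|_2^2=\sum_i\|y_i\|_2^2\le CK^{\nu+3/2}\tau^{1/4}\rho^2=C\rho^2/K .$$
For each possible $J$, cover the ball of radius $\rho$ in $\mathbb R^J$ by at most $(3\sqrt K)^{2s}$ balls of radius $\rho/\sqrt K$. Translate the centers by $a$ and enlarge the radius by a constant factor. Together with (7), this proves the theorem. ∎

### E. Proof of Theorem 1

By Lemma 1(2), $\mathcal F$ lies in a ball about $\tilde a$ of squared radius $\rho^2=Cs\log p/n$. By Lemma 1(3), every $a'\in\mathcal F$ satisfies
$$\|D_{a'}-D_{\tilde a}\|_{L^2}^2\le Cs\log p/p\le C\zeta\rho^4 .$$
If $\varepsilon<1$, Theorem 2 applies at $\tilde a$ with $\tau=C\varepsilon$. Moving the centers into $\mathcal F$ at most doubles the radius. If $\varepsilon=1$, one center suffices. Thus, for $d_2$ large enough and every value of $\tilde a$,
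$$\log|\mathcal N|\le Cs\log s+C\varepsilon^ds\log p. \tag{12}$$

Now let $X$ and $w$ contain only the rows and innovations at times $n_1+1,\dots,n$. Apply (5) to these rows, and use (1) together with $\|h\|_1^2\le2s\|h\|_2^2$. With probability at least $1-p^{-2}$,
$$cn\|h\|_2^2\le\|Xh\|_2^2\le Cn\|h\|_2^2\qquad\text{for all $2s$-sparse }h. \tag{13}$$

Condition on the innovations up to time $n_1$, which fixes $\mathcal N$. Each row of $X$ is determined before the corresponding innovation. Successive conditioning therefore gives, for fixed $h$ and $\lambda$,
$$\mathbb E\exp\big(\lambda w^TXh-\tfrac12\lambda^2\varsigma^2\|Xh\|_2^2\big)\le1.$$
Define
$$Y=\max_{h\in\mathcal N-\theta}\big(2|w^TXh|-\tfrac12\|Xh\|_2^2\big)_+ .$$
Taking $\lambda=\pm1/(2\varsigma^2)$ shows that the conditional mean of $e^{Y/(4\varsigma^2)}$ is at most $2|\mathcal N|+1$. By Jensen's inequality and (12),
$$\mathbb EY\le Cs\log s+C\varepsilon^ds\log p.$$

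On the event of Lemma 2, some $h^*\in\mathcal N-\theta$ has $\|h^*\|_2^2\le d_2\varepsilon^ds\log p/n$. Comparing the residual sums of squares at $\widehat\theta$ and $\theta+h^*$ gives
$$\tfrac12\|X(\widehat\theta-\theta)\|_2^2\le\tfrac32\|Xh^*\|_2^2+2Y.$$
When (13) also holds, $\|\widehat\theta-\theta\|_2^2\le C\varepsilon^ds\log p/n+CY/n$. The remaining event has probability at most $2p^{-2}$, and $\mathcal G$ has diameter at most $2/\eta$. Taking expectations completes the proof. ∎

## Appendix B. Proofs of Theorem 3 and Proposition 1

### A. Proof of Theorem 3

Take $M=n+p$ and $m=\lfloor n/3\rfloor$. We use filters
$$A(z)=U(z)+z^pV(1/z),\qquad U(0)=1,\qquad\deg U,\deg V<m, \tag{14}$$
with real coefficients. On the circle, write $\Pi=|U|^2-|V|^2$.

**Lemma 6.** *For two members of $\mathcal H$ of the form (14),*
$$\mathrm{KL}(a,a')\le C\big(n\|\theta\|_2^2+n\|\theta'\|_2^2+p\|\Pi-\Pi'\|_{L^2}^2\big).$$

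*Proof.* By (2), $(Q_a)_{tu}$ is the coefficient of $z^{u-t}$ in
$$P_t(z)=A(z)\sum_{j\le t}a_jz^{-j}-A(1/z)\sum_{j\ge M-t}a_jz^j .$$
For $n+m\le t\le p-m$, this equals $A\bar U-\bar Az^p\bar V=\Pi$ on the circle. There are at most $3n$ other rows. For each of them $\|P_t-1\|_{L^2}\le5\|\theta\|_2$, because $|A|\le2$. Sum over the rows and apply Lemma 1(1). ∎

We use the following standard facts [18], [19].

- If $N\ge2$ parameters have pairwise squared distances at least $\lambda^2/2$ and pairwise divergences at most $\frac14\log N$, then the minimax risk is at least $c\lambda^2$. This follows from Fano's inequality, or from Pinsker's when $N=2$.
- For $k\le m/8$, there are at least $e^{ck\log(m/k)}$ subsets of size $k$ of an $m$-element set with pairwise symmetric differences at least $k/2$.
- There are at least $\max\{2,e^{ck}\}$ sign vectors of length $k$ with pairwise Hamming distances at least $k/8$.

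For $k\le s\le\sqrt n$, the second fact provides $e^{ck\log n}$ supports in $\{0,\dots,m-1\}$. On each support, give $V$ the coefficients $\pm\lambda/\sqrt k$. By Khintchine's inequality the signs can be chosen so that $\|V\|_{L^8}\le C\lambda$. Call the resulting family $\mathcal V_k(\lambda)$. Its pairwise squared distances are at least $\lambda^2/2$.

Below, $c_0$ is a sufficiently small constant. By (1), each construction has $k\lambda^2\le c_0$, which will ensure $\|\theta\|_1\le1-\eta$.

*Construction 1: a fixed support.* Take $k=\lceil s/2\rceil$ and $\lambda^2=c_0k/n$. For each sign vector $\sigma$ in the third fact, put
$$V=\frac t{\sqrt k}\sum_{j<k}\sigma_jz^j,\qquad f=|V|^2-\lambda^2,\qquad t\in[\lambda,2\lambda].$$
The Fourier coefficients of $f$ have absolute sum at most $5k\lambda^2$, and $\|f\|_{L^2}^2\le25k\lambda^4$.

At $t=\lambda$ we have $\int\log(1+f)\le\int f=0$. At $t=2\lambda$ the integral is at least $\int(f-f^2)\ge3\lambda^2-25k\lambda^4>0$. Choose $t$ so that it vanishes.

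Let $g$ be the part of $\log(1+f)$ with positive frequencies, and let $U=e^g$. Then $U(0)=1$ and $|U|^2=1+f$. Since $U$ has no zeros in the closed disc, the Fejér–Riesz theorem shows that it is a real polynomial of degree less than $k$.

The power series of the logarithm and the exponential show that the coefficients of $U-1$ have absolute sum at most $Ck\lambda^2$. They also give $\|U-1\|_{L^2}\le C\|f\|_{L^2}\le C\lambda$. The filters therefore belong to $\mathcal H$, are supported in a common set of $2k-1\le s$ lags, and have pairwise squared distances at least $\lambda^2/2$.

All of them have $\Pi=1-\lambda^2$. Lemma 6 bounds their divergences by $Cn\lambda^2=Cc_0k$, and so $\mathcal R^2\ge cs/n$.

*Construction 2: free long lags.* Take $k=s$, $U=1$ and $V\in\mathcal V_s(\lambda)$, with
$$\lambda^2=c_0\min\Big\{\frac{s\log n}n,\ \sqrt{\frac{s\log n}p}\Big\}.$$
Then $\|\theta\|_1=\sqrt s\,\lambda$ and $\|\Pi-1\|_{L^2}\le C\lambda^2$. The divergences are at most $C(n\lambda^2+p\lambda^4)\le Cc_0s\log n$, so $\mathcal R^2\ge c\lambda^2$.

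If $p\le n^3$, then $\log n\asymp\log p$, and this is the second term of the theorem. If $p>n^3$, that term is at most $\sqrt{s\log p/p}\le s/n$, which Construction 1 already provides.

*Construction 3: cancellation by short lags.* Suppose that $p\le n^3$. Take $k=\lfloor\sqrt s\rfloor$, $\lambda^2=c_0k\log n/n$ and $V\in\mathcal V_k(\lambda)$. Write $|V|^2=\lambda^2+P+\bar P$, where $P$ has positive frequencies, and put $U=1+P$.

There are at most $k+\binom k2\le s$ active lags, and $\|\theta\|_1\le\sqrt k\lambda+k\lambda^2$. By the M. Riesz theorem, projection onto positive frequencies is bounded on $L^4$. Hence $\|P\|_{L^4}\le C\|V\|_{L^8}^2\le C\lambda^2$.

Since $\Pi=1-\lambda^2+|P|^2$, the divergences are at most $C(n\lambda^2+p\lambda^8)$. Moreover, $p\lambda^6\le k^3\log^3n\le Cn$, because $k\le n^{1/4}$. The divergences are thus at most $Cc_0k\log n$, and $\mathcal R^2\ge c\sqrt s\log p/n$. This allows $\zeta$ to be replaced by $\zeta+1/s$. ∎

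### B. Proof of Proposition 1

Work on the event (5), whose right side is at most $\gamma_n/32$ by the choice of $\gamma_n$. Let $h=\widehat\theta_{\ell_1}-\theta$, $S=\operatorname{supp}\theta$ and $\widehat R=X^TX/n$. Optimality gives
$$h^T\widehat Rh\le\tfrac{\gamma_n}{16}\|h\|_1+\gamma_n(\|h_S\|_1-\|h_{S^c}\|_1).$$
It follows that $\|h\|_1\le4\sqrt s\|h\|_2$, and then that
$$(\eta^2-s\gamma_n/2)\|h\|_2^2\le2\gamma_n\sqrt s\|h\|_2.$$
By (1), $\|h\|_2^2\le Cs\gamma_n^2$. The complementary event contributes $O(p^{-2})$ to the risk.

For the lower bound, let $\theta$ have $s$ entries equal to $\gamma_n$. It belongs to $\mathcal H$ by (1). Fix $j\in S$. If $(\widehat\theta_{\ell_1})_j=0$, then $|h_j|=\gamma_n$. Otherwise moving that coordinate toward zero is feasible, so optimality requires
$$2\,|(\widehat Rh-X^Tw_1^n/n)_j|\ge\gamma_n.$$
Since $\|h\|_1\le2$, (5) then gives $|(Rh)_j|\ge\gamma_n/4$. Summing over $S$ yields $\|h\|_2^2+\|Rh\|_2^2\ge s\gamma_n^2/16$. Hence $\|h\|_2^2\ge cs\gamma_n^2$ with probability at least $1-p^{-2}$. ∎
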